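# A Necessary and Sufficient Rank Condition for Exact Fixed-Time Control of Linear Systems With Small Unknown Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based fixed-time controllers for systems with unknown drift typically guarantee convergence only to a residual set. This paper determines when the residual can be removed. The plant is a known controllable pair $(A,B)$ of order $n$, plus an unknown time-invariant nonlinearity that vanishes at the origin, has a small Lipschitz constant, and may enter every equation. The state is measured without noise and controllers are deterministic. Exact fixed-time control is shown to be possible if and only if
$$\operatorname{rank}[B\;\,AB\;\,A^2B]=n\quad\text{or}\quad \operatorname{rank}[B\;\,AB]\ge n-2 .$$
For one input, this means $n\le4$. Under this condition, a controller that records and replays short input signals meets any given deadline, provided the Lipschitz constant is small enough for that deadline. Otherwise, every causal controller misses the origin forever on some arbitrarily small $C^1$ nonlinearity, even with unbounded inputs. The positive result extends to $C^1$ nonlinear models whose linearization satisfies the condition. For small Lipschitz model errors, it preserves strictly feasible safety constraints, input constraints, deadlines, and cost budgets.

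**Index Terms.** Fixed-time stability, unknown nonlinear systems, learning-based control, fundamental limitations, safety-critical control, experience replay.

## I. Introduction

Cyber–physical systems often have to finish a task by a deadline while respecting state and actuator limits. Fixed-time stability expresses the timing requirement: the state must reach the origin within a time that does not depend on the initial condition [1]. When the drift is unknown, the controller must obtain the necessary information from data.

Vu [2] combines drift identification, inverse optimal control, and integral reinforcement learning for this purpose. The drift is assumed locally Lipschitz and zero at the origin, and the input matrix is known. The resulting guarantee is *practical*: the state reaches a residual set whose size depends on the identification and approximation errors. This leaves a basic question. Could a better learning law remove the residual, or is it forced by the information available to the controller?

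### A. Related Work and Motivation

Practical fixed-time guarantees also appear in [3], [4]. Exact convergence is known when the uncertainty has additional structure. Song *et al.* treated matched uncertainty [5], Huang *et al.* treated triangular uncertainty [6], and Paul *et al.* treated unknown parameters of a linear plant [7]. For nontriangular perturbations, Celentano *et al.* obtained practical prescribed-time stabilization [8].

Known limitations of time-constrained control concern measurement noise [9], sampling [10], or a bound on the closed-loop gain [11]. Xie and Guo determined how much Lipschitz uncertainty any feedback can handle in a scalar discrete-time system [12]. None of these results restricts a controller that observes the state continuously and exactly and may use any input. Such a controller knows the drift at every state it has visited.

Several earlier ideas are used below. Choosing an unknown function in response to the controller follows [12]. One-signed drift terms are classical obstructions to small-time controllability [13]. Repeated open-loop correction is the principle of iterative state steering [14], and learning local motions from short test inputs appears in [15].

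### B. Contribution of the Paper

First, the question is answered for every controllable linear model with a small unstructured Lipschitz error (Theorem 1). The answer is a rank condition. To our knowledge, neither direction was previously known.

Second, under the rank condition, a learning controller achieves exact fixed-time convergence (Theorem 2). It needs no basis functions, resets, matching condition, or triangular structure.

Third, when the condition fails, no deterministic controller can guarantee arrival at any finite time (Theorem 3). Each plant involved could be steered to the origin if it were known. Thus, within the plant class of [2], the word "practical" cannot in general be removed by changing the cost, the critic, or its initialization.

Finally, the positive result is extended to constrained nonlinear systems with a sufficiently accurate $C^1$ model (Theorem 4).

*Notation:* $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, and $e_i$ is a coordinate vector. Constants in $O(\cdot)$ depend only on $(A,B)$. Constants in $O_T(\cdot)$ may also depend on the deadline $T$.

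## II. Problem Formulation and Main Result

### A. Problem Formulation

The plant is
$$\dot x=f(x)+g(x)u,\qquad x(0)=x_0\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The map $g$ is known and locally Lipschitz, $B=g(0)$, and $(A,B)$ is a known controllable pair. The unknown drift belongs to
$$\mathcal F_\delta=\{f:\ f(0)=0,\ \ x\mapsto f(x)-Ax\ \text{is $\delta$-Lipschitz on }\mathbb R^n\}.$$

**Definition 1 (Controller).** A controller for a class of drifts assigns a *run* to each drift in the class and each $x_0$. A run is a solution $(x,u)$ of (1) on $[0,\infty)$ with $u$ locally integrable. The only restriction is causality: if $\tilde f=f$ at every state visited during $[0,t]$ by the run of $f$, then the runs of $f$ and $\tilde f$ from $x_0$ coincide on $[0,t]$.

This covers every deterministic feedback with a well-posed closed loop, including adaptive, discontinuous, time-varying, and reinforcement-learning laws.

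### B. The Rank Condition

**Theorem 1 (Solvability of exact fixed-time control).** *Let $(A,B)$ be controllable and $g\equiv B$. The following are equivalent.*

*(i) The pair satisfies*
$$\operatorname{rank}[B\;\,AB\;\,A^2B]=n\quad\text{or}\quad \operatorname{rank}[B\;\,AB]\ge n-2. \tag{2}$$

*(ii) For every $T>0$ there are $\delta,\Gamma>0$ and a controller such that, for all $f\in\mathcal F_\delta$ and all $x_0$,*
$$x(t)=0,\ u(t)=0\quad(t\ge T),\qquad \|x(t)\|+\|u(t)\|\le\Gamma\|x_0\|\quad(t\ge0). \tag{3}$$

*(iii) For some $\delta>0$ and some $x_0\ne0$, one controller reaches the origin for every $C^1$ drift in $\mathcal F_\delta$, at a finite time that may depend on the drift.*

Clearly (ii) implies (iii). Theorem 2 shows that (i) implies (ii), and Theorem 3 shows that (iii) implies (i).

**Remark 1 (Known drift).** No rank condition is needed if $f$ is known; compare [16]. For a continuous path $\zeta$ on $[0,T]$, let $\Phi(\zeta)$ be the minimum-energy trajectory from $x_0$ to $0$ of $\dot x=Ax+Bu+f(\zeta)-A\zeta$. The map $\Phi$ has Lipschitz constant $O_T(\delta)$ in the supremum norm. For small $\delta$ it has a fixed point, which solves (1). The obstruction in Theorem 1 is therefore a lack of information.

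### C. Normal Form

Setting redundant inputs to zero, assume $\operatorname{rank}B=m$. By Brunovský's theorem [17], $(A,B)$ is linearly feedback equivalent to $m$ integrator chains of lengths $d_1\ge\dots\ge d_m$, where
$$n-\operatorname{rank}[B\ \cdots\ A^{j-1}B]=\sum_i(d_i-j)_+ .$$
Hence (2) holds exactly when $d_1\le3$, or when $d_1=4$ and all other chains have length at most two.

Work in the corresponding state coordinates. Let $v\in\mathbb R^m$ collect the directly actuated coordinate of each chain, and let $y$ collect the others. Then
$$\dot y=Jy+Ev+\Delta(y,v)+g_y(x)u,\qquad \dot v=f_v(x)+g_v(x)u. \tag{4}$$
Here $J$ and $E$ describe the chains, $\Delta$ is $O(\delta)$-Lipschitz, $\Delta(0)=0$, $g_y(0)=0$, and $g_v(0)$ is invertible.

## III. Exact Fixed-Time Learning Control

**Theorem 2 (Exact fixed-time convergence).** *Let $A$ and $g$ be as in Assumption 1, and suppose that (2) holds. For every $T>0$ there are $\delta,\Gamma,\bar r>0$ and a controller such that (3) holds for all $f\in\mathcal F_\delta$ and $\|x_0\|<\bar r$. If $g$ is constant, one may take $\bar r=\infty$.*

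A recorded input moves the plant in a direction that can be measured and reproduced, but not necessarily reversed. The controller therefore plans a positive amount of motion along each learned direction at every scale. It corrects errors by varying these amounts.

We take $g$ constant until the last step of the proof.

### A. Recorded Signals

A short chain can be lengthened by integrating its least actuated coordinate inside the controller, starting from zero. This preserves the form (4), so two cases suffice:

- **Type I:** $y=(p,q)\in\mathbb R^m\times\mathbb R^m$, with $Jy=(q,0)$ and $Ev=(0,v)$.
- **Type II:** $y=(w,p,q)\in\mathbb R\times\mathbb R\times\mathbb R^m$, with $Jy=(p,q_1,0)$ and $Ev=(0,0,v)$.

A *rest state* is a state with $v=0$. A *signal* is a Lipschitz function $W:[0,\theta]\to\mathbb R^m$ that vanishes at both ends. *Playing* it from a rest state means imposing $v=W$ by
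$$u=g_v(x)^{-1}\big(\dot W-f_v(x)\big).$$
This uses only the drift at the current state, so it is causal. It is the equivalent control of a sliding-mode loop on $v-W$. *Waiting* means playing the zero signal.

Let $Y(W)$ be the final value of $y$ when $W$ is played from $y=0$. For $\theta\le1$, Grönwall's inequality gives
$$y(\theta)=y(0)+Y(W)+O(\theta\|y(0)\|) \tag{5}$$
for every signal, regardless of its amplitude. For waiting, it gives
$$y(\theta)=e^{\theta J}y(0)+O(\delta\theta\|y(0)\|). \tag{6}$$

A *pulse* is a fixed vector times a symmetric triangular function of time. A pulse with integral $a$ has $\int\|W\|=\|a\|$, and hence
$$Y(W)=Ea+O\big((\delta+\theta)\|a\|\big). \tag{7}$$

### B. Learning of Motion Directions

**Lemma 1 (Learned directions).** *Let $\delta$ be sufficiently small, $N$ a sufficiently large integer, and $h>0$. Start from a rest state with $\|y\|\le Nh$. There is a feedback experiment of duration $O(1/N)$ that ends at rest, changes $y$ by $O(h/N)$, and returns at most $m+1$ unit vectors $b_i$ with the following properties.*

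*(a) Every vector $\xi$ can be written as $\sum_i(\alpha_ib_i+\beta_iJb_i)$ with $|\alpha_i|+|\beta_i|=O(\|\xi\|)$.*

*(b) For each $i$ and $\lambda\in[0,2h]$, the record determines a signal of duration $O(1/N)$. Played from any rest state with $\|y\|\le Nh$, it changes $y$ by $\lambda b_i+O(h/N)$.*

*During the experiment and these signals, $\|y\|+\|v\|+\|\dot v\|=O(N^{15}h)$.*

*Proof.* Rescaling the state preserves Lipschitz constants, so take $h=1$. Put $\theta=N^{-7}$.

Call a signal of duration $\vartheta$ a *drive* if it has been played from a state $y=O(N)$ and its measured displacement $\hat y$ satisfies
$$\|\hat y\|=O(1/N),\qquad \vartheta=O(\|\hat y\|/N^2).$$
Repeating a drive $\lfloor\lambda/\|\hat y\|\rfloor$ times takes time $O(N^{-2})$. By (5), each repetition changes $y$ by $\hat y+O(\vartheta N)$, and inductively $\|y\|\le N+3$ between repetitions. Thus (b) holds for the direction $\hat y/\|\hat y\|$. It remains to find drives whose directions satisfy (a).

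For $i\le m$, play the pulse $U_i$ of duration $\theta$ and integral $e_i/N$. By (5) and (7), it is a drive with direction
$$b_i=Ee_i+O(\delta+1/N).$$
For Type I, the vectors $Ee_i$ and $JEe_i$ form an orthonormal basis, so (a) follows.

For Type II we construct one more drive, whose direction has almost no $q$-component. Let $q^0$ be the current value of $q$. Play $U=U_1$, followed by $N$ pulses of duration $\theta/N$. Give each of these pulses the integral $q^0-q$, with $q$ measured at its start.

Let $\rho_j=\|q-q^0\|$ before the $j$th such pulse. By (5) and (7),
$$\rho_1=O(1/N),\qquad \rho_{j+1}\le\rho_j/2+O(\theta),$$
and that pulse changes $y$ by $O(\rho_j+\theta)$. Therefore $y$ stays $O(N)$, the total measured displacement $\hat y$ is $O(1/N)$, and the $q$-component of $\hat y$ is $O(\theta)$. Record the $N$ pulses as a single signal $Q$.

*Case 1: $\|\hat y\|\ge N^2\theta$.* Then $U$ followed by $Q$ is a drive. Its direction has $q$-component $O(N^{-2})$.

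*Case 2: $\|\hat y\|<N^2\theta$.* By (5), $Y(U)+Y(Q)=O(N^{-5})$. Play $U$ a total of $N^3$ times, wait for time $N^{-3}$, and play $Q$ a total of $N^3$ times.

Throughout, $y=O(N^2)$, so each play has error $O(N^{-5})$ in (5). The $2N^3$ plays together therefore change $y$ by $O(N^{-2})$. The wait begins at
$$y=N^2\big(Ee_1+O(\delta+1/N)\big).$$
By (6), the whole sequence has displacement
$$N^{-1}\big(JEe_1+O(\delta+1/N)\big).$$
Its duration is $O(N^{-3})$, so it is a drive.

In both cases the new direction $b_{m+1}$ is within $O(\delta+1/N)$ of a unit vector $(a_1,a_2,0)$. Consider
$$Ee_i,\qquad JEe_1=(0,1,0),\qquad (a_1,a_2,0),\qquad J(a_1,a_2,0)=(a_2,0,0).$$
Since $\max\{|a_1|,|a_2|\}\ge1/2$, these vectors represent every $\xi$ with coefficients $O(\|\xi\|)$. This persists under small perturbations, which proves (a).

Finally, every pulse has integral $O(1/N)$ and duration at least $N^{-8}$. Its height is $O(N^7)$ and its slope is $O(N^{15})$. ∎

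We call the signal in (b) a *move of size $\lambda$ along $b_i$*.

### C. Staged Control With Experience Replay

Assume $x_0\neq0$, since otherwise $u=0$ suffices. Let $\varepsilon>0$ be a small constant, fixed below, and let $\tau=\min\{\varepsilon,T/7\}$. For $k\ge0$ define
$$h_k=2^{-k}\|x_0\|,\quad \tau_k=\frac{\tau}{(k+1)^2},\quad s_k=h_k\tau_k,\quad N_k=\big\lceil(\varepsilon\tau_k)^{-2}\big\rceil .$$
Stage $k$ occupies $[t_k,t_{k+1}]$, where $t_0=3\tau$ and $t_{k+1}=t_k+2\tau_k$. Then $t_\infty=\lim t_k<7\tau\le T$.

Let $j(k)$ be the least $j$ with $h_j\le\varepsilon s_k$. Since $s_k/8\le s_{k+1}\le s_k/2$,
$$k<j(k)<j(k+1)\le j(k)+3,\qquad h_{j(k)}>\varepsilon s_k/2. \tag{8}$$

*Experiment $j$* is Lemma 1 with $(h,N)=(h_j,N_j)$. It returns directions $b_{j,i}$. The planned effect of stage $j$, and the predicted miss at time $t_k$, are
$$G_j=h_j\big(I+e^{-\tau_jJ}\big)\sum_ib_{j,i},\qquad \xi_k=y(t_k)+\sum_{j=k}^{j(k)}e^{-(t_j-t_k)J}G_j. \tag{9}$$

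> **Algorithm 1: Exact Fixed-Time Control by Recorded Signals**
>
> 1. On $[0,\tau]$, bring $v$ linearly to zero.
> 2. On $[\tau,2\tau]$, run experiments $0,\dots,j(0)$, then wait.
> 3. On $[2\tau,3\tau]$, play a signal that would give $\xi_0=0$ if $\Delta$ were zero.
> 4. For $k=0,1,\dots$:
>    - Write $-\xi_k=\sum_i(\alpha_ib_{k,i}+\beta_iJb_{k,i})$ as in Lemma 1(a). Set $\mu_i=-\beta_i/\tau_k$ and $\lambda_i=\alpha_i-\mu_i$.
>    - Make the moves of size $h_k+\lambda_i$ along $b_{k,i}$. Wait until $t_k+\tau_k$.
>    - Make the moves of size $h_k+\mu_i$ along $b_{k,i}$.
>    - Run experiments $j(k)+1,\dots,j(k+1)$. Wait until $t_{k+1}$.
> 5. From $t_\infty$ on, apply $u=0$.

*Proof of Theorem 2.* Fix $\gamma\in(0,1]$ such that vectors of norm at most $\gamma$ have coefficients of magnitude at most $1/2$ in Lemma 1(a). Take $\delta\le\varepsilon$. We prove by induction that
$$\|\xi_k\|\le\gamma s_k. \tag{10}$$

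*Induction step.* Under (10), $|\lambda_i|,|\mu_i|\le h_k$, so all move sizes lie in $[0,2h_k]$. By (9), $y(t_k)=O(h_k)$. By (8),
$$N_jh_j\ge \frac{h_k}{16\varepsilon\tau_k}\qquad(k\le j\le j(k+1)).$$
For small $\varepsilon$, Lemma 1 therefore applies in turn to each move and experiment of the stage, and $y=O(h_k)$ between them.

There are at most $2m+5$ such operations. Their total duration is $O(1/N_k)=O(\varepsilon^2\tau_k^2)$, so they fit into the schedule. Their errors, including the neglected free motion during them, total $O(h_k/N_k)$. By (6), the waits contribute an error $O(\delta s_k)$.

The choice of coefficients gives
$$\sum_i\lambda_ib_{k,i}+e^{-\tau_kJ}\sum_i\mu_ib_{k,i}=-\xi_k+O(\tau_k^2h_k).$$
Consequently,
$$y(t_{k+1})=e^{2\tau_kJ}\big(y(t_k)+G_k-\xi_k\big)+O(\varepsilon s_k).$$
Substitute this into (9). The terms with $j\le j(k)$ cancel, and the new terms are $O(h_{j(k)})=O(\varepsilon s_k)$. Hence $\xi_{k+1}=O(\varepsilon s_{k+1})$. Fixing $\varepsilon$ small enough, independently of $k$, gives (10) for $k+1$.

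*Initialization.* After Step 1, $y=O(h_0)$. For $j\le j(0)$, (8) gives $N_jh_j\ge h_0/(2\varepsilon\tau)$. The experiments of Step 2 together take time $O(\varepsilon^2\tau^2)$ and change $y$ by $O(\varepsilon h_0)$, so Lemma 1 applies to each.

The nominal system with state $(y,v)$ and input $\dot v$ is controllable. Thus Step 3 can use a signal whose amplitude and slope are $O_T(h_0)$. Grönwall's inequality gives $\xi_0=O_T(\delta h_0)$. This proves (10) for $k=0$ when $\delta$ is small in terms of $T$.

*Convergence.* By (8), $N_{j(k+1)}=O_T((k+1)^4)$. During stage $k$, therefore,
$$\|x\|+\|u\|=O_T\big((k+1)^{60}h_k\big). \tag{11}$$
The bound for $k=0$ also holds before $t_0$. The right side is $O_T(\|x_0\|)$ and tends to zero. Hence $x(t_\infty)=0$, and (3) follows.

*State-dependent $g$.* Compose $g$ with the projection onto a small ball about the origin. Then $g$ is globally Lipschitz and $g_v^{-1}$ is bounded. Regard $g_y(x)u$ in (4) as a disturbance. Saturate it at norm $\delta h_k$ during stage $k$, and at $\delta h_0$ before $t_0$.

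This adds $O(\delta\theta h_k)$ to (5) and (6), with $Y$ still defined for the undisturbed system. Since $h_k\le Nh$ in every use of Lemma 1, these terms are within the errors already allowed. The same holds in the initialization. So (10) and (11) remain valid.

If $L$ is a Lipschitz constant of $g_y$, then (11) yields
$$\|g_y(x)u\|\le L\,O_T\big((k+1)^{120}h_k^2\big).$$
For small $\|x_0\|$ this is below $\delta h_k$ for every $k$, and the state stays in the ball. Neither modification is then active. ∎

**Remark 2 (Role of time invariance).** Theorem 2 does not follow from robustness to disturbances of size $\delta\|x\|$. Consider
$$\dot p=q+\varsigma(t)\delta\|x\|,\qquad \dot q=v,\qquad \dot v=u.$$
On consecutive windows of length $\delta/2$, let $\varsigma=\pm1$ be chosen so that $\varsigma p\ge0$ at the start of the window. Suppose the state first reaches zero within a window. Integrating from the start of that window to the arrival time gives $\int|q|\le(\delta/2)\int\|x\|$. This forces $\varsigma p>0$ at arrival, a contradiction.

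## IV. Impossibility of Exact Finite-Time Learning

**Theorem 3 (No controller guarantees arrival).** *Let $(A,B)$ be controllable, let $g\equiv B$, and suppose that (2) fails. For every $\delta>0$, every $x_0\ne0$, and every controller for the $C^1$ drifts in $\mathcal F_\delta$, there is such a drift whose run satisfies $x(t)\ne0$ for all $t\ge0$.*

*If $x_0\notin\operatorname{range}B$, this run also has the following property. Whenever $\|x\|\le M$ on $[0,T]$, one has $\|x\|\ge\varrho$ on $[0,T]$. The constant $\varrho>0$ depends on $A,B,\delta,x_0,M,T$, but not on the controller.*

### A. Construction of the Drift

Since (2) fails, either $d_1\ge5$, or $d_1=4$ and $d_2\ge3$. Denote the last four coordinates of the first chain by $w,p,q,v_1$. In this section $w,p,q$ are scalars.

If $d_1\ge5$, let $c$ be the coordinate preceding $w$. Otherwise, let $c$ be the third coordinate from the actuated end of the second chain. In either case the nominal derivative of $c$ is a coordinate $z$ of $y$. We perturb only two equations:
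$$\dot c=z+\kappa(x),\qquad \dot w=p+\sum_{k\ge1}D_k(y),\qquad \dot p=q,\qquad \dot q=v_1. \tag{12}$$

The term $\kappa\ge0$ forces any fast approach to come from $c<0$, and makes every correction use up part of the remaining distance. The terms $D_k$ occupy ranges of $c$ that lie ahead on this approach.

Fix $\varepsilon_1\le1/10$ and $R_1\le10^{-7}\varepsilon_1^3$, both positive, and put
$$\varepsilon_k=\varepsilon_1/\sqrt k,\qquad R_{k+1}=R_k^4 .$$
Then $R_k\le10^{-7}\varepsilon_k^3$ for every $k$.

Let $\omega$ be continuous and nondecreasing, with $\omega(0)=0$, $\omega(R_{k+1}/2)=2\varepsilon_k$, and $\omega\le2\varepsilon_1$. Define $\kappa(x)=\int_0^{\|x\|}\omega$. This function is $C^1$ and $2\varepsilon_1$-Lipschitz, and
$$\kappa(x)\ge\varepsilon_k\|x\|\qquad\text{if }\|x\|\ge R_{k+1}. \tag{13}$$

Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1/2]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le3$. A *$k$-profile* is a $C^1$ function $\psi$ with $|\psi'|\le4$ that vanishes outside $(-\varepsilon_kR_k/10,\,-R_{k+1})$. It defines
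$$D_k(y)=\varepsilon_k\,\chi(\|y\|/R_k)\,\psi(c).$$

Then $\|\nabla D_k\|\le5\varepsilon_k$, and different $D_k$ have disjoint supports. For any choice of profiles, the perturbation in (12) is therefore $C^1$, is $7\varepsilon_1$-Lipschitz, and vanishes at the origin. Take $\varepsilon_1$ small enough that all these drifts belong to $\mathcal F_\delta$ in the original coordinates. They all satisfy $\|\dot y\|\le3\|x\|$.

If $y(0)\ne0$, set $t_*=0$. Otherwise, consider the run with all $D_k=0$. It has $\dot c(0)=\kappa(x_0)>0$, so $c>0$ on some interval $(0,t_*]$. No profile affects the run on that interval. In both cases, require also that $R_1<\|y(t_*)\|$. When $y(0)=0$, this is arranged by discarding finitely many levels $k$ and setting their $D_k$ to zero, so that $\kappa$ is unchanged.

Let $\sigma_k$ be the first time after $t_*$ at which $\|y\|=R_k$, with $\sigma_k=\infty$ if there is none. By causality, the run up to $\sigma_k$ does not depend on $D_k,D_{k+1},\dots$.

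Call passage $k$ *fast* if
$$\sigma_{k+1}-\sigma_k\le\varepsilon_k^2/100\quad\text{and}\quad \|x\|\le1/R_k\ \text{ on }[\sigma_k,\sigma_{k+1}].$$

### B. Accumulation of Delays

**Lemma 2 (Forced delay).** *Fix the controller and $D_1,\dots,D_{k-1}$, and suppose $\sigma_k<\infty$. For some $k$-profile, passage $k$ is not fast.*

*Proof.* See the Appendix. ∎

*Proof of Theorem 3.* Choose the profiles successively by Lemma 2. If some $\sigma_k$ is infinite, set the remaining profiles to zero. The run then never reaches the origin.

Otherwise, the run of the final drift has no fast passage. Suppose $\sigma_k$ had a finite limit. By continuity, $x$ would be bounded up to that time. For all large $k$ we would then have
$$\sigma_{k+1}-\sigma_k>\frac{\varepsilon_1^2}{100k},$$
which is not summable. Hence $\sigma_k\to\infty$, and $x(t)\ne0$ for all $t$.

If $x_0\notin\operatorname{range}B$, then $y(0)\ne0$ and the radii $R_k$ do not depend on the controller. Choose $k_0$ with $1/R_{k_0}\ge M$, and then $k$ with $\sum_{i=k_0}^{k-1}\varepsilon_i^2/100>T$. If $\|x\|\le M$ on $[0,T]$, then $\sigma_k>T$. Thus $\|x\|\ge R_k$ on $[0,T]$. Returning to the original coordinates changes only constants. ∎

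## V. Closed-Loop Safety and Constraint Satisfaction

Let $\Omega$ be compact, and let $\mathcal S\subset\Omega$ be an open safe set containing the origin. Let $\mathbb U=\{u:|u_j|<\bar u_j\}$ with $\bar u_j>0$. Let the running cost $\ell$ be continuous on $\mathcal S\times\mathbb U$, with $\ell(0,0)=0$. This allows the barrier and saturation penalties of [2].

Let $\hat f$ be a model that is $C^1$ near $\Omega$, with $\hat f(0)=0$. As before, $g$ is known and locally Lipschitz.

**Theorem 4 (Exact fixed-time convergence under constraints).** *Suppose that $(A,B)=(D\hat f(0),g(0))$ is controllable and satisfies (2). Let $X_0\subset\mathcal S$ be compact and $\bar V:X_0\to\mathbb R$ continuous. Suppose the model can be steered from each $x_0\in X_0$ to the origin in time less than $T$, inside $\mathcal S$, with inputs in a compact subset of $\mathbb U$, and at cost less than $\bar V(x_0)$.*

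*Then there are $\delta>0$ and one controller with the following property. If $f(0)=0$ and $f-\hat f$ is $\delta$-Lipschitz on $\Omega$, every run from $X_0$ satisfies*
$$x(t)\in\mathcal S,\quad u(t)\in\mathbb U,\quad x(t)=0\ \ (t\ge T),\quad \int_0^\infty\ell(x,u)\,dt<\bar V(x_0).$$

*Proof.* Fix $\bar x\in X_0$ and a model maneuver of duration $\bar T<T$ and cost $\bar V(\bar x)-3a$, where $a>0$. Apply Theorem 2 with deadline $T-\bar T$, and call the resulting tolerance $\delta_1$.

Choose a closed ball in $\mathcal S$, centered at the origin, on which $\hat f(x)-Ax$ is $\delta_1/2$-Lipschitz. If $\delta\le\delta_1/2$, then $f$ agrees on this ball with a member of $\mathcal F_{\delta_1}$, obtained by composing $f(x)-Ax$ with the projection onto the ball. By (3), there is $r>0$ such that runs of Algorithm 1 from $\|x\|\le r$ stay in the ball, use inputs in $\mathbb U$, and cost less than $a$.

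On $\Omega$ we have $\|f(x)-\hat f(x)\|\le\delta\|x\|$. Apply the model's input to the true plant from $x_0$. By continuous dependence, if $\delta$ is small and $x_0$ is near $\bar x$, the state stays in $\mathcal S$ and $\|x(\bar T)\|\le r$. The cost so far is less than $\bar V(x_0)-a$. Switching to Algorithm 1 at $\bar T$ gives all four conclusions.

Cover $X_0$ by finitely many such neighborhoods and take the smallest $\delta$. ∎

**Remark 3 (Safety and optimality).** Suppose the infimal model cost over these maneuvers is finite and continuous on $X_0$. Then $\bar V$ may be that cost plus any positive constant. Theorem 4 requires a model that is accurate in the Lipschitz norm, which is stronger than the uniform identification bound in [2].

### A. Examples

The table applies Theorem 1 to standard linearized models.

| Linearized model | Chain lengths | Exact fixed-time control |
|---|---|---|
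| Fully actuated mechanical system | $(2,\dots,2)$ | possible |
| The same with first-order actuators | $(3,\dots,3)$ | possible |
| Inverted pendulum on a cart | $(4)$ | possible |
| The same with a first-order actuator | $(5)$ | impossible |
| Planar rotorcraft at hover | $(4,2)$ | possible |
| Quadrotor at hover | $(4,4,2,2)$ | impossible |

The last two rows have the same controllability index, so that index alone does not decide the problem. The negative entries concern errors that may enter every equation. Exact knowledge of some equations defines a smaller class, to which Theorem 3 need not apply. The example in [2] has $g=I_3$ and satisfies (2).

## VI. Conclusion

For a controllable linear model with a small unknown Lipschitz nonlinearity, condition (2) decides whether deterministic learning control can achieve exact fixed-time convergence. When it holds, replaying recorded signals suffices, also for accurate nonlinear models under strictly feasible constraints. When it fails, no controller can guarantee even finite-time arrival. Algorithm 1 establishes solvability with exact measurements, and its constants are conservative. Measurement noise and randomized controllers are not treated.

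## Appendix: Proof of Lemma 2

Write
$$\varepsilon=\varepsilon_k,\quad R=R_k,\quad \eta=R^4,\quad r_0=\varepsilon R/10,\quad \tau=\varepsilon^2/100,\quad \sigma=\sigma_k .$$
Then $\eta\le10^{-6}r_0$ and $4R\tau\le r_0/25$. Suppose, for a contradiction, that every profile gives a fast passage $[\sigma,\sigma']$. The endpoint $\sigma'$ depends on the profile.

**Step 1: Bounds on a fast passage.** Let $K(t)=\int_t^{\sigma'}\kappa(x)\,ds$. This function is nonincreasing. By (13), $\int_t^{\sigma'}\|x\|\le K(t)/\varepsilon$. Integrating backward from $\|y(\sigma')\|=\eta$ gives
$$\|y\|\le\eta+3K/\varepsilon,\qquad |q|\le\eta+K/\varepsilon. \tag{14}$$
Since $c(t)+K(t)=c(\sigma')-\int_t^{\sigma'}z$, we obtain
$$|c+K|\le\eta+\tau(\eta+3K/\varepsilon)\le2\eta+K/10. \tag{15}$$

At time $\sigma$, (14) gives $K\ge\varepsilon(R-\eta)/3$. Hence $c(\sigma)<-r_0$, whereas $c(\sigma')\ge-\eta$.

Once $c$ has reached $-r_0$, (15) gives $K\le1.12\,r_0$, and so $\|y\|\le R/2$ for the rest of the passage. On that part the cutoff equals one and the other $D_j$ vanish. For the profile $\psi$ in use, therefore,
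$$\dot w=p+\varepsilon\psi(c),\qquad |z|\le R,\qquad \dot c\ge-R. \tag{16}$$

**Step 2: Two runs with a common past.** Call $(\psi,r)$ *valid* if $r\in[r_0/2,r_0]$, the profile $\psi$ vanishes on $[-r,\infty)$, and
$$t_0-\sigma\ge\frac{r_0-r}{4R}. \tag{17}$$
Here $t_0$ is the first time after $\sigma$ at which the run of $\psi$ has $c=-r$. The pair $(0,r_0)$ is valid.

For a valid pair, let $\Lambda(c)=(\min\{c+r,-c\})_+$. Mollify $(\Lambda-2\eta)_+$ with a kernel supported in $[-\eta,\eta]$. The result is a smooth function $\varphi$ that vanishes outside $(-r,-\eta)$ and satisfies
$$|\varphi'|\le1,\qquad (\Lambda-3\eta)_+\le\varphi\le\Lambda .$$

Both $\psi+\varphi$ and $\psi-\varphi$ are profiles. By causality, their runs coincide with that of $\psi$ up to $t_0$. In either run, let $t_1$ be the first time after $t_0$ at which $c=-r/2$. Call the run *direct* if
$$R(t-t_0)\le c(t)+r+\eta\qquad(t_0\le t\le t_1). \tag{18}$$
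We claim that, for some valid pair, both runs are direct.

Suppose the run of $\psi\pm\varphi$ violates (18) at a time $t$. Put $\rho=2R(t-t_0)$. By (16), $c(t)+r\ge-\rho/2$, so the violation implies $\rho>\eta$. Also by (16),
$$c(s)+r\le c(t)+r+\rho/2<\rho\qquad(t_0\le s\le t).$$

With the same sign, define
$$\tilde\psi(c)=\psi(c)\pm\varphi(c)\,\chi\!\left(\frac{c+r}{2\rho}\right),\qquad \tilde r=r-2\rho .$$
Since $\varphi(c)\le(c+r)_+$, the added term has slope at most four. Its support is disjoint from that of $\psi$. Hence $\tilde\psi$ is a profile that vanishes on $[-\tilde r,\infty)$.

The run of $\tilde\psi$ coincides with the violating run up to time $t$. Because $\tilde r\ge r_0/2-4R\tau>\eta$, it reaches $c=-\tilde r$ during its passage. It does so no earlier than
$$t=t_0+\frac{r-\tilde r}{4R}.$$
Thus (17) holds for $(\tilde\psi,\tilde r)$. Since that passage is fast, (17) also gives $r_0-\tilde r\le4R\tau$. The new pair is therefore valid.

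Each replacement lowers $r$ by more than $2\eta$, so the process stops. This proves the claim. Fix a valid pair whose two runs are direct.

**Step 3: A constraint from each direct run.** Consider either run, and let $I=\int_{t_0}^{\sigma'}\varphi(c)\,dt$. Since $|\dot c|\le3/R$, the run spends time at least $rR/6$ with $c\in[-3r/4,-r/4]$. There $\varphi\ge r/5$. Hence
$$\varepsilon I\ge\frac{\varepsilon r^2R}{30}\ge\frac{\varepsilon^3R^3}{12000}\ge100\,\eta. \tag{19}$$

Let $w_0,p_0,q_0$ be the values of $w,p,q$ at $t_0$. They are the same in both runs. For $t\in[t_0,t_1]$, equations (13), (16), and (18) give
$$\varepsilon|q-q_0|\le\int_{t_0}^t\kappa\le c+r+R(t-t_0)\le2(c+r)+\eta\le2\varphi(c)+7\eta .$$

For $t\in[t_1,\sigma']$, (15) gives $K(t)\le K(t_1)\le\frac{10}{9}(r/2+2\eta)$. Applying (15) again gives $c\ge-2r/3$, and hence $-c\le2\Lambda(c)$. By (14) and (15),
$$\varepsilon|q|\le\varepsilon\eta+\tfrac{10}{9}(-c+2\eta)\le3\varphi(c)+10\eta .$$

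Let $\bar q=q_0$ on $[t_0,t_1]$ and $\bar q=0$ afterward. The last two estimates and (19) yield
$$\int_{t_0}^{\sigma'}|q-\bar q|\,dt\le4I/\varepsilon. \tag{20}$$

Define the quadratic
$$P(s)=w_0+p_0s+q_0s^2/2,$$
which is common to both runs, and set $s_*=t_1-t_0$. Since $|p(\sigma')|\le\eta$, (20) gives
$$|P'(s_*)|\le5I/\varepsilon. \tag{21}$$
It also gives $|p(t)-P'(t-t_0)|\le5I/\varepsilon$ on $[t_0,t_1]$, and $|p|\le5I/\varepsilon$ on $[t_1,\sigma']$.

Throughout $[t_0,\sigma']$ we have $c\ge-r-\eta$, so $|\psi(c)|\le4\eta$. Integrate
$$\dot w=p+\varepsilon\psi(c)\pm\varepsilon\varphi(c)$$
over this interval and use $|w(\sigma')|\le\eta$. With (19), this gives
$$|P(s_*)\pm\varepsilon I|\le\eta+5\tau I/\varepsilon+4\varepsilon\eta\tau\le\varepsilon I/10. \tag{22}$$

**Step 4: Contradiction.** Write $s_\pm$ and $I_\pm$ for the values of $s_*$ and $I$ in the two runs. By (22),
$$P(s_-)-P(s_+)\ge\tfrac9{10}\,\varepsilon(I_++I_-).$$
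The trapezoidal rule is exact for the affine function $P'$. Since $|s_--s_+|\le\tau$, (21) gives
$$P(s_-)-P(s_+)=\frac{s_--s_+}{2}\big(P'(s_-)+P'(s_+)\big)\le\tfrac1{40}\,\varepsilon(I_++I_-).$$
As $I_\pm>0$, these inequalities are incompatible. ∎

## References

[1] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, pp. 2106–2110, 2012.

[2] T. D. Vu, "Safety-critical Koopman-MPC-initialized practical fixed-time integral reinforcement learning for unknown nonlinear systems," arXiv:2611.41546, 2026.

[3] T. D. Vu, M. N. Bach, and M. Doan, "Event-triggered practical fixed-time integral reinforcement learning for unknown nonlinear systems," arXiv:2610.00800, 2026.

[4] T. D. Vu and M. Doan, "Fixed-time resilient integral reinforcement learning for input-constrained unknown nonlinear systems under FDI attacks and disturbances: A data-driven admissible warm start," arXiv:2609.14067, 2026.

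[5] Y. Song, Y. Wang, J. Holloway, and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, pp. 243–251, 2017.

[6] X. Huang, W. Lin, and B. Yang, "Global finite-time stabilization of a class of uncertain nonlinear systems," *Automatica*, vol. 41, no. 5, pp. 881–888, 2005.

[7] C. K. Paul, K. Nath, I. N. Kar, D. Efimov, and R. Ushirobira, "Robust fixed-time model reference adaptive control," arXiv:2604.20234, 2026.

[8] L. Celentano, A. Garza-Alonso, and M. V. Basin, "Prescribed-time practical stabilization via majorant systems," 2024.

[9] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 111284, 2023.

[10] H. Haimovich, R. Aldana-López, R. Seeber, and D. Gómez-Gutiérrez, "Implementing prescribed-time convergent control: Sampling and robustness," arXiv:2211.08187, 2022.

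[11] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[12] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, pp. 2203–2217, 2000.

[13] H. J. Sussmann, "Lie brackets and local controllability: A sufficient condition for scalar-input systems," *SIAM J. Control Optim.*, vol. 21, no. 5, pp. 686–713, 1983.

[14] P. Lucibello and G. Oriolo, "Robust stabilization via iterative state steering with an application to chained-form systems," *Automatica*, vol. 37, no. 1, pp. 71–79, 2001.

[15] M. Ornik, S. Carr, A. Israel, and U. Topcu, "Control-oriented learning on the fly," *IEEE Trans. Autom. Control*, vol. 65, no. 11, 2020.

[16] D. L. Lukes, "Global controllability of nonlinear systems," *SIAM J. Control*, vol. 10, no. 1, pp. 112–126, 1972.

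[17] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, no. 3, pp. 173–188, 1970.
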